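# Optimal Regret for Streaming Forgetting with Two Stored Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming unlearner must answer a sequence of deletion requests after the training set has been discarded. Shen et al. (2025) measure its regret by the excess loss on the remaining data plus the divergence from the retrained model on the deleted data. For nonconvex losses they state an $O(\sqrt T+V_T)$ bound, where $V_T$ is the path length of the retrained optimum. We show that this bound cannot hold for worst-case inputs, and we obtain optimal rates in two settings that exclude the obstruction. Suppose that at most $m$ of $n$ records are deleted in $T$ rounds. For i.i.d. data and random requests, with the same risk and comparator, our regret is $\tilde O(T/\sqrt n+Tm/n)$, up to factors polynomial in the dimension. It contains no $V_T$ and is polylogarithmic when $m\le\sqrt n$. For arbitrary data and requests, a random linear term in the training loss gives regret $\tilde O(Tm^2/n^2)$ with exact unlearning. The algorithm stores no records and at most two models in expectation. Lower bounds match both rates up to logarithmic factors, the first for $m\le n^{2/3}$.

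## 1 Introduction

When a person withdraws a training record, the deployed model should be replaced by one that could have been trained without it. Machine unlearning seeks to do this without retraining. The task is harder when requests keep arriving and the other records can no longer be read.

Shen et al. [1] formalize this streaming problem and propose the algorithm SAFE. Their main result, Theorem 2, assumes bounded gradients and parameters, but not convexity. It states (i) error $O(\sqrt T)$ in each round, (ii) cumulative regret $O(\sqrt T+V_T)$, and (iii) $(\epsilon,\delta)$-approximate unlearning. We know of no later improvement.

Three difficulties remain. First, a nonconvex optimum can jump, so $V_T$ may be linear in $T$. Second, SAFE takes only a short step from the original model and cannot follow a jump. In fact, claim (ii) fails as stated (Section 4). Third, no method with limited memory can follow every jump, so a correct theorem needs a further hypothesis.

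We propose SLATE (**S**hort**L**ist-**A**ided s**T**reaming **E**rasure). Before the data are discarded, it lists every model that future deletions could make optimal. Afterwards it only updates the losses of the listed models. The main step of the analysis shows that a very small randomization of the learner brings the expected length of this list down to two.

Our contributions are as follows.

- For the risk and comparator of [1], with i.i.d. data and random requests, we prove regret $\tilde O(d^{5/2}T/\sqrt n+d^3Tm/n)$ in dimension $d$. With probability $1-\delta$, every released model equals the output of rerunning our learner on the remaining data.
- For arbitrary data and requests under linear loss perturbation, we prove regret $\tilde O(d^3Tm^2/n^2)$ with $\epsilon=\delta=0$.
- We prove matching lower bounds. We also show that, without either source of randomness, the regret is $\Omega(T)$ even when $V_T\le3$.

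Neither upper bound requires convexity, smoothness or a unique minimizer.

## 2 Background and Problem Setup

### 2.1 Background

Let $\mathcal W\subset\mathbb R^d$ be compact, with $\|w\|\le W$ on $\mathcal W$. A model $f(\mathbf x;w)$ is a probability vector over finitely many classes. Its loss on $z=(\mathbf x,y)$ is $\ell(w,z)=-\ln f_y(\mathbf x;w)$. Throughout, we use the per-record form of the gradient bound in [1].

**Assumption 1.** For every input $\mathbf x$ and class $y$, the function $\ell(\cdot,(\mathbf x,y))$ is $U$-Lipschitz.

Hoeffding's lemma, applied to the log-likelihood ratio, gives

$$d_{\rm KL}(f(\mathbf x;v),f(\mathbf x;w))\le\frac18\Big(\operatorname*{osc}_y\,\ln\frac{f_y(\mathbf x;v)}{f_y(\mathbf x;w)}\Big)^2\le\frac{U^2}2\|v-w\|^2,\tag{1}$$

where osc is the maximum minus the minimum.

**Exact Unlearning.** Let $\mathsf A$ be a randomized learner. An unlearner is exact if, after $F$ is deleted from $D$, its output has the law of $\mathsf A(D\setminus F)$.

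**Approximate Unlearning.** The $(\epsilon,\delta)$ relaxation lets the two probabilities of each event differ by a factor $e^\epsilon$ and an additive $\delta$. If the two outputs coincide with probability $1-\delta$ under a shared seed, it holds with $\epsilon=0$.

### 2.2 Streaming Unlearning Setup

The dataset $D_0$ has $n$ records. Round $t\le T$ presents a nonempty set $F_t\subseteq D_{t-1}$, and $D_t=D_{t-1}\setminus F_t$. Put $F_{\le t}=\bigcup_{i\le t}F_i$. A bound $|F_{\le T}|\le m\le n/2$ is known in advance. Writing $P_D$ for the average over $D$, define

$$L_t(w)=P_{D_t}\ell(w,\cdot)-\langle b,w\rangle,\qquad w_t^*\in\arg\min_{\mathcal W}L_t,$$

$$R_t(w)=L_t(w)+\lambda\,P_{F_{\le t}}\,d_{\rm KL}\big(f(\cdot\,;w),f(\cdot\,;w_t^*)\big).$$

Ties are broken by any measurable rule depending only on $D_t$ and $b$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\big(R_t(w_t)-R_t(w_t^*)\big)$, and $V_T=\sum_{t\le T}\|w_t^*-w_{t-1}^*\|$. For $b=0$ these are exactly the definitions of [1].

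**Stochastic setting.** Here $b=0$ and the records are i.i.d. from an unknown distribution $P$. Each $F_t$ is a uniformly random subset of $D_{t-1}$ of prescribed size. We also require that losses determine predictions.

**Assumption 2.** For all $v,w\in\mathcal W$,
$$\mathbb E_{\mathbf x}\,d_{\rm KL}(f(\mathbf x;v),f(\mathbf x;w))\le\Lambda\,\mathbb E_z\big(\ell(v,z)-\ell(w,z)\big)^2 .$$

By (1), this holds with $\Lambda=1/(4p)$ if $P(y\mid\mathbf x)\ge p$ for all classes. For two-class models whose predicted probabilities are at least $p$, it holds for every $P$ with $\Lambda=1/(8p^2)$.

This setting is close to the one in which [1] works. The proof of its Theorem 1 uses i.i.d. data and $m\ll\sqrt n$, and its main experiments delete random subsets.

**Perturbed setting.** The data and requests are arbitrary and fixed in advance. The vector $b$ is drawn once, with density proportional to $e^{-d\|b\|/\sigma}$, so that $\mathbb E\|b\|=\sigma$. This is the loss perturbation used for certified removal [2, 3]. It costs the comparator at most $2W\|b\|$ in unperturbed loss. Assumption 2 is not needed here.

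**Relationship to Online Learning.** $\mathrm{Reg}_T$ is a dynamic regret. Unlike an online learner, the unlearner can never evaluate its objective, because $R_t$ depends on discarded records. The scarce resource is therefore memory.

## 3 SLATE: Streaming Unlearning Methodology

We define an estimator of the retained loss (Section 3.1), show how to minimize it without the data (Section 3.2), and state the guarantees (Section 3.3).

### 3.1 Streaming Unlearning Risk Estimator

Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal W$. Its size is $N\le(1+2W/\eta)^d$. Fix $w^\circ\in\mathcal N$ and round the centered losses:

$$g_w(z)=U\eta\Big\lfloor\frac{\ell(w,z)-\ell(w^\circ,z)}{U\eta}\Big\rfloor .$$

Then $g_{w^\circ}=0$, and separation gives, for $v,w\in\mathcal N$,

$$|g_v-g_w|\le2U\|v-w\|\le B:=4UW.\tag{2}$$

The seed consists of independent standard Gumbel variables $(G_w)_{w\in\mathcal N}$. For a temperature $\tau>0$, the estimator and the learner are

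$$J_D(w)=P_Dg_w-\langle b,w\rangle-\tau G_w,\qquad \mathsf A(D)=\arg\min_{w\in\mathcal N}J_D(w),$$

with ties broken by a fixed order. This is the exponential mechanism [4] in Gumbel-max form.

### 3.2 Incremental Risk Optimization

Let $\omega(v,w)\ge0$, with $\omega(w,w)=0$, be an allowance for how much deletions can change $J(v)-J(w)$. It may depend on $D_0$ but not on $G$. The *shortlist* is

$$\mathcal C=\{w\in\mathcal N:\ J_{D_0}(w)\le J_{D_0}(v)+\omega(v,w)\ \text{ for all }v\in\mathcal N\}.$$

The dependence of $\omega$ on the pair matters. Deletions affect similar models similarly, so even a slightly better neighbor removes a model from the list.

**Algorithm 1 (SLATE).**

1. Compute $\mathcal C$ and release $w_0=\mathsf A(D_0)$.
2. Store $n$ and the sum $\sum_{z\in D_0}g_w(z)$ for each $w\in\mathcal C$. Discard $D_0$.
3. For $t=1,\dots,T$:
   - Subtract $\sum_{z\in F_t}g_w(z)$ from each sum and $|F_t|$ from the count. Discard $F_t$.
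   - Release $w_t=\arg\min_{w\in\mathcal C}J_{D_t}(w)$.

Apart from data-independent randomness, the state has $O(\log N+\log(n+nW/\eta))$ bits per listed model. A deleted record costs at most $|\mathcal C|+1$ loss evaluations and no gradients.

### 3.3 Theoretical Results

Below, $c,C,C_0$ are absolute positive constants. The notation $\tilde O$ hides logarithms and the dependence on $U,W,\lambda,\Lambda$. All proofs are in Appendix A.3.

**Theorem 1 (stochastic setting).** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $H=d\ln(3n)+\ln(1/\delta)$, and assume $n\ge4H$. Let $\hat s(v,w)$ be the standard deviation of $g_v-g_w$ under $P_{D_0}$. Set*

$$\eta=\frac Wn,\qquad\tau=\frac{C_0BH}n\Big(1+m\sqrt{\frac Hn}\Big),\qquad \omega(v,w)=\frac{11}n\Big(\sqrt{mH}\,\hat s(v,w)+BH\Big)\quad(v\ne w).$$

*Then the following hold.*

*(i) In every round,*
$$\mathbb E[R_t(w_t)-R_t(w_t^*)]\le C\big(B+\lambda(1+\Lambda)B^2\big)\Big(\frac{H^{5/2}}{\sqrt n}+\frac{H^3m}n\Big)\ln n .$$

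*(ii) $\mathbb E\,\mathrm{Reg}_T=\tilde O\big(d^{5/2}T/\sqrt n+d^3Tm/n\big)$.*

*(iii) For every dataset and seed, with probability at least $1-\delta$ over the requests, $w_t=\mathsf A(D_t)$ for all $t\le T$.*

*(iv) $\mathbb E|\mathcal C|\le2$.*

Since $T\le m$, the regret is $\tilde O(d^3)$ whenever $m\le\sqrt n$. The next theorem drops all distributional assumptions on the data and the requests.

**Theorem 2 (perturbed setting).** *Suppose Assumption 1 holds. Let $K>1$ and $\kappa=4Um/n$. Set*

$$\tau=\frac{2dW\kappa^2}{\sigma\ln^2K},\qquad\eta=\frac\tau{2U+\sigma},\qquad\omega(v,w)=\kappa\|v-w\|.$$

*Then the following hold.*

*(i) In every round, $\mathbb E[R_t(w_t)-R_t(w_t^*)]\le(2+3\lambda U^2Wd/\sigma)(2\ln N+4)\,\tau$.*

*(ii) For $K=2$ and $\sigma\le1$, $\mathbb E\,\mathrm{Reg}_T=\tilde O\big(d^3Tm^2/(\sigma^2n^2)\big)$.*

*(iii) We always have $w_t=\mathsf A(D_t)$ for all $t\le T$. This identity also holds for adaptively chosen requests.*

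*(iv) $\mathbb E|\mathcal C|\le K$ for every dataset.*

The perturbation may vanish with $n$. For $m\le\sqrt n$, the choice $\sigma=n^{-1/4}$ still gives regret $\tilde O(d^3)$.

For the lower bounds, an *$S$-bit algorithm* encodes $D_0$ as a prefix-free string of expected length at most $S$. It then chooses $w_t\in\mathcal W$ from this string and all records deleted so far. It has free access to $b$ and to data-independent randomness, has unlimited time, and need not satisfy any unlearning guarantee.

**Theorem 3 (lower bounds).** *Let $S\ge1$ and $k=\lceil C\ln(nS)\rceil$. Let $n$ and $m$ be even, with $Ck\le m\le n/8$ and $T\le m/4$. In each case below there is a two-class model with finite $\mathcal W$, dimension $d=k+1$ and $U,W,\Lambda=O(1)$, for which every $S$-bit algorithm has an instance with the stated regret.*

*(a) With $b=0$ and arbitrary data: $\mathbb E\,\mathrm{Reg}_T\ge c\lambda T$, although $V_T\le3$.*

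*(b) In the perturbed setting with $\sigma\le1/8$: $\mathbb E\,\mathrm{Reg}_T\ge c\lambda Tm^2/(k^3n^2)$.*

*(c) In the stochastic setting with $m\le n^{2/3}$: $\mathbb E\,\mathrm{Reg}_T\ge c\lambda T\big(n^{-1/2}+m/(k^2n)\big)$.*

When $S$ is polynomial in $n$, we have $d=O(\log n)$. The hard instances have long records, so such a memory cannot hold the dataset. In these ranges, Theorem 1 and Theorem 2 with constant $\sigma$ are therefore optimal in $T$, $m$ and $n$ up to logarithmic factors.

## 4 Comparison with SAFE

We compare the algorithms on two explicit examples. Take $\mathcal W=[-1,1]$, two classes, and records $x\in[-1,1]$ with label 1 and $f_1(x;w)=e^{-4-xw}$. The loss is $4+xw$. If $|x|=1$, two models at distance at least 1 have divergence at least $2e^{-14}$, by Pinsker's inequality.

SAFE releases $w_0$ plus a step of length $O(T^{-1/2})$ plus symmetric noise. We project its output onto $\mathcal W$ to meet its boundedness hypothesis. For large $T$, with probability at least $1/2$ the output lies on the same side of 0 as $w_0\in\{\pm1\}$.

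**Worst-case stream.** Let $D_0$ contain $x=1$, $x=-1/2$, and $T-1$ pairs $x=\pm1$, padded with any number of zeros. Delete the first record, and then one pair per round. Then $w_0=-1$ and $w_t^*=1$ for all $t\ge1$. Thus $V_T=2$, while SAFE has regret $\Omega(\lambda T)$. This contradicts Theorem 2(ii) of [1].

**Stochastic stream.** Let the records be uniform signs, and delete one per round for $T=\sqrt n$ rounds. For $t\ge9$, the deleted signs sum to at least $\sqrt t$ with constant probability. Independently, the retained sum lies in $(-\sqrt t,0)$ with probability $\Omega(\sqrt{t/n})$. When both occur, $w_t^*=-w_0$. So SAFE has regret $\Omega(\lambda\sum_{t\le T}\sqrt{t/n})=\Omega(\lambda\sqrt T)$. By Theorem 1, SLATE has regret polylogarithmic in $T$.

For requests of bounded size and fixed $d$ and $\sigma$, the guarantees compare as follows.

| | SAFE, as stated | Theorem 1 | Theorem 2 |
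|---|---|---|---|
| Error per round | $O(\sqrt T)$ | $\tilde O(n^{-1/2}+T/n)$ | $\tilde O(T^2/n^2)$ |
| Regret | $O(\sqrt T+V_T)$ | $\tilde O(T/\sqrt n+T^2/n)$ | $\tilde O(T^3/n^2)$ |
| Regret $\tilde O(1)$ | not claimed | $T\le n^{1/2}$ | $T\le n^{2/3}$ |
| Unlearning | $(\epsilon,\delta)$ | $(0,\delta)$ over random requests | exact |
| Records kept | all deleted ones | none | none |

## 5 Conclusion

Two stored models, in expectation, suffice to track a nonconvex empirical minimizer through a deletion stream at the optimal rate and with no dependence on path length.

The results have three limits. Building the shortlist may take time exponential in $d$, as may finding the global minimizer $w_0$ in [1]. The powers of $d$ are not claimed to be optimal. Finally, as in [1], the unlearning guarantee concerns the released models and not the internal state.

## References

[1] S. Shen, C. Zhang, Y. Zhao, A. Bialkowski, W. Chen, M. Xu. Machine unlearning for streaming forgetting. arXiv:2507.15280.

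[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML 2020.

[3] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[4] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[5] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget. NeurIPS 2021.

[6] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete. ALT 2021.

[7] H. Benarroch, J. Atif, O. Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.

[8] S. Mu, D. Klabjan. Rewind-to-delete. arXiv:2409.09778.

[9] S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328.

[10] X. Cheng, I. Shomorony, H. Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.

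[11] Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. COLT 2025.

[12] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.

[13] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P 2015.

[14] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.

[15] Y. Hu, B. Schölkopf, A. Sanyal. Online learning and unlearning. arXiv:2505.08557.

[16] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[17] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.

[18] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

[19] A. Moitra, R. O'Donnell. Pareto optimal solutions for smoothed analysts. arXiv:1011.2249.

[20] A. Caponnetto, A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. JMLR, 2006.

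[21] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. Duke Math. J., 2023.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## A Appendix

### A.1 Related Work

**Machine Unlearning.** The closest work is [1], whose risk we adopt. The Newton update of [5] avoids the remaining data but needs convexity and smoothness. The sequential methods of [6, 7] and the nonconvex method of [8] train on the remaining data. Gunn [9] predicts the effect of deletions from a sketch, under a stability assumption on the learner.

Cheng, Shomorony and Zhao [10] study analogous retain and forget risks. They show that the original model, its Hessian and the deleted records can leave a constant average discrepancy on the deleted data. Theorem 3(a) gives such an obstruction for every bounded-length summary, and Theorems 1 and 2 give conditions under which it disappears. Other memory lower bounds appear in [11, 12]. Ours use the standard indexing argument from communication complexity.

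Deleting by subtraction from stored sums is due to [13]. Exact unlearning through couplings is developed in [14].

**Online Learning and Stability.** Regret with deletions is studied for convex costs in [15]. Stabilizing a minimizer by a shared perturbation is the idea of follow-the-perturbed-leader [16], analyzed for nonconvex losses in [17].

The condition defining $\mathcal C$ is that of Ekeland's variational principle [18], and counting its solutions resembles the smoothed analysis of Pareto optima [19]. Two of our tools are versions of known results. Lemma 4 is a quantitative form of the theorem of Caponnetto and Rakhlin [20] on almost-minimizers. Lemma 5 is a weighted form of a gradient inequality for convex functions in [21]. We prove both. The new ingredients are the bounds on $\mathbb E|\mathcal C|$, the resulting regret rates, and the matching instances.

### A.2 Notation

| Symbol | Meaning |
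|---|---|
| $P\phi$ | expectation of $\phi$ under $P$ |
| $\Phi(v)$ | $P_{D_0}g_v-\langle b,v\rangle$ |
| $\pi[\Theta](w)$ | $e^{-\Theta(w)/\tau}/\sum_{v\in\mathcal N}e^{-\Theta(v)/\tau}$ |
| $G^*$ | $\max_{w\in\mathcal N}\lvert G_w\rvert$ |
| $\chi(b)$ | $(2U+\lVert b\rVert)\eta+\tau G^*$ |

### A.3 Theoretical Proofs

#### A.3.1 Common tools

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $a$ in absolute value and with total variance at most $\nu$, exceeds $\sqrt{2\nu x}+\frac23ax$ with probability at most $e^{-x}$. The bound for i.i.d. draws from a finite population also holds without replacement, because the moment generating function can only decrease [22, Theorem 4].

Since $\mathbb Ee^{|G_w|/2}\le\Gamma(1/2)+\Gamma(3/2)<e$, Jensen's inequality gives

$$\mathbb EG^*\le2\ln N+2.\tag{3}$$

On $\mathcal N$, the functions $J_{D_t}$ and $L_t-P_{D_t}\ell(w^\circ,\cdot)$ differ by at most $U\eta+\tau G^*$. Moving $w_t^*$ to a nearest point of $\mathcal N$ raises $L_t$ by at most $(U+\|b\|)\eta$. Hence

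$$\big|\min J_{D_t}-\min L_t+P_{D_t}\ell(w^\circ,\cdot)\big|\le\chi(b),\qquad L_t(\mathsf A(D_t))-L_t(w_t^*)\le2\chi(b).\tag{4}$$

**Lemma 1.** *If $(P_{D_t}-P_{D_0})(g_v-g_w)\le\omega(v,w)$ for all $v,w\in\mathcal N$, then $w_t=\mathsf A(D_t)$.*

*Proof.* If $w$ minimizes $J_{D_t}$, then for every $v$,
$$J_{D_0}(w)-J_{D_0}(v)=J_{D_t}(w)-J_{D_t}(v)+(P_{D_t}-P_{D_0})(g_v-g_w)\le\omega(v,w).$$
So $\mathcal C$ contains every minimizer of $J_{D_t}$. ∎

**Lemma 2.** *Fix $D_0$, $b$ and $w\in\mathcal N$. Suppose that $\Psi:\mathcal N\to\mathbb R$ satisfies $\Psi(v)-\Psi(w)\ge\omega(v,w)-\xi$ for all $v$. Then*
$$\Pr_G[w\in\mathcal C]\le e^{\xi/\tau}\,\pi[\Phi+\Psi](w).$$

*Proof.* The event says that $w$ minimizes $v\mapsto\Phi(v)+\omega(v,w)-\tau G_v$. By the Gumbel-max identity, its probability is
$$\Big(\sum_ve^{-(\Phi(v)-\Phi(w)+\omega(v,w))/\tau}\Big)^{-1}.$$
Substitute $\omega(v,w)\le\Psi(v)-\Psi(w)+\xi$. ∎

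In both settings we choose a $\Psi$ that favors $w$, and absorb it into the randomness of the problem by a change of measure. The right-hand sides for different $w$ then become entries of a single probability vector, and can be summed.

#### A.3.2 The stochastic setting

We use the parameters of Theorem 1. Note that $N\le e^H$, $T\le e^H$ and $e^{-H}\le\delta/(3n)\le0.1$.

**Lemma 3.** $\mathbb E|\mathcal C|\le2$.

*Proof.* Dividing $g$, $\omega$ and $\tau$ by $B$, assume $B=1$. Put

$$\tilde g_w=g_w-Pg_w\in[-2,2],\qquad s(v,w)^2=P(\tilde g_v-\tilde g_w)^2,\qquad k=\Big\lfloor\tfrac12\sqrt{n/H}\Big\rfloor\ge\tfrac14\sqrt{n/H}.$$

*Step 1: a deterministic bound on $\omega$.* We have $\hat s^2\le P_{D_0}(\tilde g_v-\tilde g_w)^2$. The summands lie in $[0,4]$, with mean $s^2$ and variance at most $4s^2$. By Bernstein's inequality, the event $\mathcal E$ that $\hat s^2\le2s^2+19H/n$ for all pairs fails with probability at most $N^2e^{-4H}$. Its failure contributes at most $N^3e^{-4H}\le0.1$ to $\mathbb E|\mathcal C|$. On $\mathcal E$,

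$$n\,\omega(v,w)\le C\big(\sqrt{mH}\,s(v,w)+H\big)\le\tfrac k8s(v,w)^2+C'H(1+m/k).\tag{5}$$

*Step 2: planting records that favor $w$.* Fix $w$. The function $1-\tilde g_w/2$ takes values in $[0,2]$ and is a probability density with respect to $P$. Draw $z_{n+1},\dots,z_{n+k}$ from this density, independently of everything else, and set

$$\Psi(v)=\frac1n\Big(\sum_{i=n+1}^{n+k}\tilde g_v(z_i)+\frac k4P\tilde g_v^2\Big).$$

The mean of $n(\Psi(v)-\Psi(w))$ is

$$k\Big(-\tfrac12P\big[(\tilde g_v-\tilde g_w)\tilde g_w\big]+\tfrac14P\tilde g_v^2-\tfrac14P\tilde g_w^2\Big)=\tfrac k4s(v,w)^2.$$

Its variance is at most $2ks(v,w)^2$, and its centered summands are bounded by 2. Apply Bernstein's inequality with $x=2H$. With probability at least $1-Ne^{-2H}\ge0.9$, for all $v$,

$$n(\Psi(v)-\Psi(w))\ge\tfrac k4s^2-\sqrt{8kH}\,s-\tfrac83H\ge\tfrac k8s^2-19H.$$

Together with (5), this is the hypothesis of Lemma 2 with $\xi=C''H(1+m/k)/n$. For $C_0$ large enough, $\xi\le\tau/10$. Averaging over the planted records gives, for every $D_0\in\mathcal E$,

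$$\Pr_G[w\in\mathcal C]\le\frac{e^{0.1}}{0.9}\;\mathbb E_{z_{n+1},\dots,z_{n+k}}\,\pi[\Phi+\Psi](w).\tag{6}$$

*Step 3: hiding the planted records.* Let $Z=(z_1,\dots,z_{n+k})$, whose first $n$ entries form $D_0$. Then

$$(\Phi+\Psi)(v)=\frac1n\sum_{i\le n+k}\tilde g_v(z_i)+Pg_v+\frac k{4n}P\tilde g_v^2 .$$

This expression is symmetric in $Z$ and does not involve $w$. Write $\pi_Z$ for the resulting probability vector. Averaged over $D_0$, the expectation in (6) equals

$$\mathbb E_{Z\sim P^{n+k}}\Big[\pi_Z(w)\prod_{i>n}\big(1-\tilde g_w(z_i)/2\big)\Big].$$

By symmetry, we may replace the product by its average over all $k$-subsets of the $n+k$ indices. Maclaurin's inequality bounds this average by the $k$-th power of the mean factor:

$$(1-P_Z\tilde g_w/2)^k\le e^{kM/2},\qquad M=\max_v(-P_Z\tilde g_v).$$

Since $\sum_w\pi_Z(w)=1$, summing over $w$ yields

$$\mathbb E|\mathcal C|\le0.1+\frac{e^{0.1}}{0.9}\,\mathbb Ee^{kM/2}.$$

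Each $\tilde g_v$ has range of length at most 2. With $\theta=\sqrt{nH}$, Hoeffding's lemma gives $\mathbb Ee^{\theta M}\le Ne^{\theta^2/(2n)}\le e^{3H/2}$. Since $M\ge0$ and $k/2\le\theta/(4H)$, Jensen's inequality gives $\mathbb Ee^{kM/2}\le e^{3/8}$. Finally, $0.1+e^{0.475}/0.9<2$. ∎

For $w\in\mathcal W$, put $u_w=(\ell(w,\cdot)-\ell(w^\circ,\cdot))/B$ and $\mathcal L(w)=\sum_{z\in D_t}u_w(z)$. Note that $|u_v-u_w|\le1$.

**Lemma 4.** *Fix $\Delta\ge1$ and let $\mathcal M=\{w\in\mathcal W:\mathcal L(w)\le\min\mathcal L+\Delta\}$. Then*
$$\mathbb E\sup_{v,w\in\mathcal M}P(u_v-u_w)^2\le C\Delta\sqrt{H/n}\,\ln n.$$

*Proof.* The set $D_t$ is an i.i.d. sample of size $j\ge n/2$. For any i.i.d. sample $Z$ of size at least $n/2$, Hoeffding's inequality on $\mathcal N$ and Assumption 1 give

$$\mathbb E\sup_{w\in\mathcal W}|(P_Z-P)u_w|\le\rho:=C\sqrt{H/n}.$$

We take $C\ge1$, so $\rho\ge n^{-1/2}$. Let $M=\sup_w|(P_{D_t}-P)u_w|$.

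For $r\in(0,1]$, let $\mathcal B_r$ be the event that some $v,w\in\mathcal M$ have $\operatorname{Var}_P(u_v-u_w)\ge r$. We claim that

$$\Pr[\mathcal B_r]\le759\,\Delta\rho/r.\tag{7}$$

Put $k=\lceil252\Delta^2/r\rceil\le253\Delta^2/r$. If $k>j$, then $\Delta\rho/r\ge1/\sqrt{506}$ and (7) is trivial. Otherwise draw $k$ fresh records from $P$. Let $\mathcal L'(w)$ be the sum of $u_w$ over them, and let $\mathbb E'$ average over them. Define

$$\bar{\mathcal L}(w)=\mathcal L(w)+kPu_w,\qquad Q=\min\bar{\mathcal L}-\mathbb E'\min(\mathcal L+\mathcal L')\ge0 .$$

Choose a minimizer $\hat w$ of $\mathcal L+\mathcal L'$ as a symmetric measurable function of the pooled sample $Z$. Evaluating $\bar{\mathcal L}$ at $\hat w$ and using exchangeability,

$$\mathbb EQ\le\mathbb E\big[kPu_{\hat w}-\mathcal L'(\hat w)\big]=k\,\mathbb E(P-P_Z)u_{\hat w}\le k\rho .$$

We next bound $Q$ from below on $\mathcal B_r$. Since $|\bar{\mathcal L}-(1+k/j)\mathcal L|\le kM$, every point of $\mathcal M$ minimizes $\bar{\mathcal L}$ to within $2\Delta+2kM$. Let $v,w$ witness $\mathcal B_r$, and put $Y=\mathcal L'(v)-\mathcal L'(w)-kP(u_v-u_w)$. Restricting the minimum to $\{v,w\}$ and using $\min(a,a')=\frac12(a+a'-|a-a'|)$ gives

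$$Q\ge\tfrac12\mathbb E'|Y|-2\Delta-2kM.$$

Let $\nu=\mathbb E'Y^2\ge kr\ge1$. The summands of $Y$ are centered and bounded by 2, so $\mathbb E'Y^4\le3\nu^2+4\nu\le7\nu^2$. By Hölder's inequality,

$$\mathbb E'|Y|\ge\nu^{3/2}/(\mathbb E'Y^4)^{1/2}\ge\sqrt{kr/7}\ge6\Delta .$$

Thus $Q+2kM\ge\Delta$ on $\mathcal B_r$. Markov's inequality gives $\Pr[\mathcal B_r]\le3k\rho/\Delta$, which proves (7).

Integrating (7) over $r\in[1/n,1]$ bounds the expected largest variance by $1/n+759\Delta\rho\ln n$. For $v,w\in\mathcal M$, the squared mean satisfies
$$(P(u_v-u_w))^2\le|P(u_v-u_w)|\le\Delta/j+2M.$$
Adding the two bounds completes the proof. ∎

**Proof of Theorem 1.** Part (iv) is Lemma 3.

For (iii), fix $D_0$ and let $\phi=g_v-g_w$ with $v\neq w$. Then

$$(P_{D_t}-P_{D_0})\phi=\frac1{|D_t|}\sum_{z\in F_{\le t}}\big(P_{D_0}\phi-\phi(z)\big).$$

By Bernstein's inequality without replacement, except with probability $e^{-4H}$ this is at most
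$$\tfrac2n\Big(\sqrt{8mH}\,\hat s(v,w)+\tfrac{16}3BH\Big)\le\omega(v,w).$$
A union bound over $v,w,t$ leaves failure probability $N^2Te^{-4H}\le e^{-H}\le\delta/(3n)$. Lemma 1 now gives (iii).

For (i), every $w\in\mathcal W$ has $0\le R_t(w)-R_t(w_t^*)\le B+\lambda B^2$, by (1). Replacing $w_t$ by $\mathsf A(D_t)$ therefore changes the expectation by at most $(B+\lambda B^2)/n$.

Condition on $G$ and on the deleted indices. By (4), both $\mathsf A(D_t)$ and $w_t^*$ lie in $\mathcal M$ for
$$\Delta=2n\chi(0)/B=1+2n\tau G^*/B,$$
and the excess retained loss is at most $B\Delta/n$. Both models are functions of $D_t$, so they are independent of the deleted records. By Assumption 2 and Lemma 4, the expected forgetting term is at most $C\lambda\Lambda B^2\Delta\sqrt{H/n}\ln n$. Finally, (3) gives $\mathbb E\Delta\le CH^2(1+m\sqrt{H/n})$. This proves (i), and summing over $t$ gives (ii). ∎

*Remark.* With $b=0$ one can also certify every request sequence, at a slower rate. Take $\omega(v,w)=2Bm/n$ for $v\ne w$ and $\tau=3Bm/n$. Identity (8) below and Lemma 1 make the unlearning exact. Lemma 2 with $\Psi=0$ gives $\mathbb E|\mathcal C|\le e^{2/3}<2$. In the stochastic setting, the proof above then gives error $\tilde O(d^{3/2}m/\sqrt n)$ per round.

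#### A.3.3 The perturbed setting

We use the parameters of Theorem 2. Let $p$ be the density of $b$, and put $a=d/\sigma$ and $\psi(b)=\chi(b)+\eta\sigma$.

**Lemma 5.** *Fix $G$. If $h_1,h_2:\mathbb R^d\to\mathbb R$ are convex and $W$-Lipschitz, and $|h_1-h_2|\le\chi$, then*
$$\mathbb E_b\|\nabla h_1(b)-\nabla h_2(b)\|^2\le6aW\,\mathbb E_b\psi(b).$$

*Proof.* Mollify both functions at a radius at most $\sigma$. They remain convex and $W$-Lipschitz, and their difference $q$ satisfies $|q|\le\psi$. Almost everywhere, $\|\nabla p\|=ap$ and $\|\nabla\psi\|=\eta\le a\psi$.

The exponential decay of $p$ justifies integration by parts. Since $\operatorname{tr}\nabla^2h_i\ge0$,

$$\int\|\nabla q\|^2p=-\int qp\operatorname{tr}\nabla^2q-\int q\langle\nabla q,\nabla p\rangle\le\sum_{i=1}^2\int\psi p\operatorname{tr}\nabla^2h_i+2aW\int\psi p.$$

Each term of the sum equals $-\int\langle\nabla(\psi p),\nabla h_i\rangle\le2aW\int\psi p$. Now let the radius tend to zero. The gradients are bounded and converge almost everywhere. ∎

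**Proof of Theorem 2.** For (iii), we have

$$P_{D_t}-P_{D_0}=\frac{|F_{\le t}|}n\big(P_{D_t}-P_{F_{\le t}}\big).\tag{8}$$

With (2), this gives $(P_{D_t}-P_{D_0})(g_v-g_w)\le\kappa\|v-w\|$ for every request sequence. Lemma 1 applies.

For (iv), let $\mu=\sigma\ln K/(2dW)$. For a fixed $w$, take $\Psi(v)=\frac\mu2\|v\|^2-\mu\langle w,v\rangle$. Then

$$\Psi(v)-\Psi(w)=\frac\mu2\|v-w\|^2\ge\kappa\|v-w\|-\frac{\kappa^2}{2\mu},\qquad\frac{\kappa^2}{2\mu\tau}=\frac{\ln K}2 .$$

For $x\in\mathbb R^d$, let $\pi_x=\pi[\Theta_x]$, where $\Theta_x(v)=P_{D_0}g_v+\frac\mu2\|v\|^2-\langle x,v\rangle$. Lemma 2 gives $\Pr_G[w\in\mathcal C]\le\sqrt K\,\pi_{b+\mu w}(w)$. Substitute $x=b+\mu w$ and use $p(x-\mu w)\le e^{a\mu W}p(x)=\sqrt K\,p(x)$:

$$\mathbb E|\mathcal C|\le\sqrt K\sum_w\int\pi_x(w)\,p(x-\mu w)\,dx\le K\int\sum_w\pi_x(w)\,p(x)\,dx=K.$$

For (i), fix $G$ and regard
$$h_1=P_{D_t}\ell(w^\circ,\cdot)-\min L_t,\qquad h_2=-\min J_{D_t}$$
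as functions of $b$. Each is a maximum of affine functions with slopes in $\mathcal W$. Hence both are convex and $W$-Lipschitz. Almost everywhere, $\nabla h_1=w_t^*$ and $\nabla h_2=\mathsf A(D_t)=w_t$.

By (4), Lemma 5 applies and gives $\mathbb E\|w_t-w_t^*\|^2\le6aW\,\mathbb E\psi$. Combining this with (1) and (4),

$$\mathbb E[R_t(w_t)-R_t(w_t^*)]\le(2+3\lambda U^2aW)\,\mathbb E\psi .$$

Since $\psi=\tau(1+G^*)+\eta\|b\|$ and $\eta\sigma\le\tau$, (3) gives $\mathbb E\psi\le(2\ln N+4)\tau$. This proves (i). Part (ii) follows by summing and using $\ln N\le d\ln(1+2W/\eta)$. ∎

#### A.3.4 Proof of Theorem 3

**The model.** For a spacing $\gamma$ chosen below, let

$$\mathcal U=\{u\in\mathbb Z^k:\gamma\|u\|\le1\},\qquad\mathcal W=\{(v,h):v=\gamma u,\ u\in\mathcal U,\ h=\pm1\}.$$

A record has label 1, and its input is an $O(1)$-Lipschitz function $\varphi:\mathcal W\to[-3,3]$. The prediction is $f_1(\varphi;w)=e^{-4-\varphi(w)}$, so the loss is $4+\varphi(w)$. Both class probabilities are at least $e^{-7}$. Hence Assumptions 1 and 2 hold with absolute constants. As in Section 4, two models whose values of $\varphi$ differ by at least 1 have divergence at least $2e^{-14}$.

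Draw $X\in\{\pm1\}^{\mathcal U}$ and $\zeta\in[0,1]^k$ independently and uniformly. It suffices to bound the regret averaged over the random instance. Fix a round $t$. In each construction, up to an additive constant,

$$|D_t|\,L_t(\gamma u,h)=\frac a2\|u-y\|^2+h(e+\alpha X_u).\tag{9}$$

Here $a$, $e$, $\alpha$ and $y-\zeta$ do not depend on $(X,\zeta)$. Let $u^*$ be the integer point nearest to $y$. Let $\mathcal E$ be the event that:

1. $u^*\in\mathcal U$;
2. every coordinate of $y$ is at distance at least $1/(8k)$ from $\mathbb Z+\frac12$;
3. $|e|<\alpha\le a/(16k)$;
4. no deleted record involves $X$.

Condition 2 has probability at least $3/4$ over $\zeta$, given everything else.

On $\mathcal E$, replacing $u^*$ by another point raises the quadratic term of (9) by at least $a/(8k)\ge2\alpha$. The second term, minimized over $h$, always lies in $(-2\alpha,0)$. Therefore $w_t^*=(\gamma u^*,-X_{u^*})$.

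In each construction, on $\mathcal E$ every deleted record is $\pm h$ plus a function of $v$ with oscillation at most 1. An output with the wrong sign $h$ then has forgetting term at least $2e^{-14}\lambda$. The excess retained loss is always nonnegative.

**The indexing bound.** Let $\Sigma$ be the stored string and $I$ the sequence of deleted indices. Let $\Omega$ collect all randomness other than $X$ and $I$. Then $X,\Omega,I$ are independent, $\Sigma$ is a function of $(X,\Omega)$, and $\mathcal E$ and $u^*$ are determined by $(\Omega,I)$.

Put $\hat X_u=\mathbb E[X_u\mid\Sigma,\Omega]$, with $\hat X_u=0$ outside $\mathcal U$. By Pinsker's inequality and the independence of the bits of $X$, with mutual information in nats,

$$\mathbb E\sum_u\hat X_u^2\le2\sum_u\mathrm I(X_u;\Sigma\mid\Omega)\le2\,\mathrm I(X;\Sigma\mid\Omega)\le2S.$$

Let $q=\mathbb E\sum_u\Pr[u^*=u\mid\Omega]^2$. This is the probability that two independent draws of $I$, with the same $\Omega$, give the same $u^*$. By Cauchy–Schwarz, $\mathbb E|\hat X_{u^*}|\le\sqrt{2Sq}$. On $\mathcal E$ the output depends only on $(\Sigma,\Omega,I)$, so

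$$\Pr[\mathcal E\text{ and the sign is wrong}]\ge\tfrac12\Pr[\mathcal E]-\tfrac12\sqrt{2Sq}.$$

We will show that $q\le(k+1)2^{-k}$ and $\Pr[\mathcal E]\ge cn^{-3}$ in each case. For a large enough constant $C$ in the theorem, the last term is then at most $\frac14\Pr[\mathcal E]$. Each round therefore contributes at least $c\lambda\Pr[\mathcal E]$ to the regret.

**Parts (a) and (b).** Let $j=\lfloor m/(4k)\rfloor$, $n'=n-2jk-2T\ge n/2$ and $\gamma=j/n'\le1/(16k)$. The dataset consists of:

- for each $i\le k$, a block of $2j$ records $\pm h+v_i/2$, half with each sign;
- $T$ pairs of records $\pm h$;
- $n'$ copies of $\frac12\|v-\gamma\zeta\|^2+\frac{\gamma^2}{16k}hX_u$.

The last function is $O(1)$-Lipschitz because distinct parameters are at least $\gamma$ apart. Each round deletes one pair. Round 1 also deletes $\lfloor k/2\rfloor$ uniformly chosen blocks. In total, at most $m$ records are deleted.

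Let $s\in\{0,1\}^k$ mark the surviving blocks, and write $b=(b_v,b_h)$. Then (9) holds with

$$a=n'\gamma^2,\qquad\alpha=\frac a{16k},\qquad y=\zeta-s+\frac{|D_t|\,b_v}{n'\gamma},\qquad e=-|D_t|\,b_h .$$

Different $s$ give different $u^*$, so $q=1/\binom k{\lfloor k/2\rfloor}\le(k+1)2^{-k}$. Also $\gamma\|u^*\|\le\frac32\gamma\sqrt k+2\|b\|$, so condition 1 holds when $\|b\|\le1/4$. Condition 4 always holds.

If $b=0$, then $\Pr[\mathcal E]\ge3/4$. The minimizer is almost surely unique and does not change after round 1, so $V_T\le2\sqrt2$. This proves (a).

If $\sigma\le1/8$, then $\|b\|\le1/4$ with probability at least $1/2$. The direction of $b$ is uniform and independent of its norm. Since $d\ge3$, the last coordinate of the direction has a symmetric unimodal density on $[-1,1]$. It therefore lies in $(-\alpha/n,\alpha/n)$ with probability at least $\alpha/n$. Hence
$$\Pr[\mathcal E]\ge\frac{3\alpha}{8n}\ge\frac{cm^2}{k^3n^2},$$
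which proves (b).

**Part (c).** Let $\gamma=\frac1{64}\sqrt{m/(kn)}$ and $\alpha'=m\gamma^2/(32k\sqrt n)$. Given $(X,\zeta)$, a record from $P$ is

$$\varphi(v,h)=\varepsilon h+\frac{\|v-\gamma\zeta\|^2}{2\sqrt n}-\frac{\langle v,A\rangle}{8\sqrt k}+r\alpha'hX_u .$$

Here $\varepsilon\in\{\pm1\}$ and $A\in\{\pm1\}^k$ are uniform, $r$ is Bernoulli with mean $1/(2m)$, and all three are independent. Since $m\le n^{2/3}$, we have $\alpha'\le\gamma$, so $\varphi$ is $O(1)$-Lipschitz. The first request has size $m-2(T-1)\ge m/2$, and the others have size 2.

Put $Y=\sum_{D_t}A$ and $\beta=|D_t|\sqrt m/(8n)\le\sqrt m/8$. Then (9) holds with

$$a=\frac{|D_t|\gamma^2}{\sqrt n},\qquad y=\zeta+\frac Y\beta,\qquad e=\sum_{D_t}\varepsilon,\qquad\alpha=\alpha'\sum_{D_t}r .$$

Given $I$, the following four events are independent.

- The event $\gamma\|Y\|/\beta\le1/2$ has probability at least $7/8$, because $\mathbb E(\gamma\|Y\|/\beta)^2=n/(64|D_t|)\le1/32$. It implies condition 1.
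- No deleted record has $r=1$. This has probability at least $1/2$ and gives condition 4.
- The count $\sum_{D_t}r$ lies in $[n/(8m),n/m]$. By Chebyshev's inequality this has probability at least $1/2$, since $n/m\ge n^{1/3}$ is large. It gives $\alpha_0\le\alpha\le a/(16k)$, where $\alpha_0=\sqrt n\gamma^2/(256k)\ge cm/(k^2\sqrt n)$.
- The event $|e|<\alpha_0$ has probability at least $c(1+\alpha_0)/\sqrt n$. This follows from Stirling's formula, because $e$ is a sum of an even number of signs and $0<\alpha_0\le\sqrt n$.

Including condition 2, we obtain $\Pr[\mathcal E]\ge c\big(n^{-1/2}+m/(k^2n)\big)$.

It remains to bound $q$. Two independent deleted sets of size $m_t\in[m/2,m]$ share more than $m_t/2$ indices with probability at most $2^{m_t}(m/n)^{m_t/2}\le2^{-m/4}$. Otherwise their symmetric difference has at least $m/2$ elements. Given the two sets, the $k$ coordinates of the corresponding difference $Y-Y'$ are then independent sums of at least $m/2$ signs.

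A collision requires every coordinate to lie in $[-\beta,\beta]$. Each does so with probability at most $(\beta+1)\sqrt{2/m}\le1/2$. Hence $q\le2^{-m/4}+2^{-k}\le(k+1)2^{-k}$, which proves (c). ∎
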